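# The Price of Label-Blind Concept Drift Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept drift is commonly detected by running a two-sample test on two windows of a data stream. Dries and Rückert proposed to adapt the test statistic by training a classifier that tells the windows apart. We ask whether this supervised step can be replaced by adaptation to the pooled, unlabeled examples. We study tests that threshold a polynomial of degree $k$ in the window labels, where coefficients and thresholds may be random and may depend arbitrarily on the unlabeled examples. The multivariate Wald-Wolfowitz test has degree two, and so does the maximum mean discrepancy test with any kernel learned without labels.

Consider independent examples in $\mathbb R^m$ and windows of length $n$, and fix $k$, $m$ and the error probabilities. We show that the smallest change in the probability of a halfspace that such tests can detect for all distributions has order $n^{-k/(m+k)}$ if $k<m$, and order $n^{-1/2}$ if $k>m$. For $k=m$ the order lies between $n^{-1/2}(\ln n)^{1-1/(2m)}$ and $n^{-1/2}\ln n$. The upper bounds use randomized tests. Thus the rate $n^{-1/2}$ of the linear classifier with least training error is attainable exactly when $k\ge m+1$. For $m\ge3$, tests of degree two need windows of order $\varepsilon^{-(m+2)/2}$ to detect all drifts of size $\varepsilon$, where this classifier needs order $\varepsilon^{-2}$.

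## 1 Introduction

A system that learns from a data stream has to notice when its older examples stop being representative. The usual approach is to compare a window of recent examples with the window before it. Dries and Rückert [8] argued that the statistic for this comparison should be fitted to the data, since a fixed statistic may be insensitive to the drift that actually occurs. Their error rate method labels each example by its window, trains a linear classifier, and obtains a p-value from a uniform convergence bound. They compared it empirically with the Wald-Wolfowitz test [9] and the maximum mean discrepancy (MMD) test [11], and found that the best method varies with the data set.

One may hope to improve this method by removing the search for a classifier. After all, the two benchmarks can be made adaptive as well. A metric, a graph or a kernel can be fitted to the pooled examples by any unsupervised procedure, and a permutation test remains valid afterwards. We call such adaptation *label-blind*. In this paper we determine how far it can go.

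Once their graph or kernel has been chosen, both benchmarks are quadratic polynomials in the window labels. We allow any fixed degree $k$, and we consider the drifts that the error rate method is designed for, namely those that change the probability of some halfspace in $\mathbb R^m$. For fixed $m$ and independent examples, exact minimization of the training error detects such drifts down to size $n^{-1/2}$. We prove that label-blind tests of degree $k<m$ stop at size $n^{-k/(m+k)}$, even if they know the pooled distribution and have unlimited computing time. A randomized test attains this rate for all distributions. Degree $m+1$ recovers the rate of the classifier. Degree $m$ provably does not, although in this one case our two bounds differ by a factor $(\ln n)^{1/(2m)}$.

Section 2 reviews earlier work. Section 3 defines the tests and states the bounds, and Section 4 applies them to existing methods. Section 5 concludes. All proofs are collected in the Appendix.

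## 2 Related Work

The weaknesses of particular two-sample statistics have received much attention. Ramdas *et al.* [20] study the loss of power of kernel and distance based tests in high dimensions. Bhattacharya [2] derives detection thresholds for tests on geometric graphs under parametric alternatives. Methods such as those of Schrab *et al.* [21] and Biggs *et al.* [3] combine several kernels, and the latter also exploit the freedom to learn kernels from the pooled sample. Our lower bound covers all label-blind choices of graph or kernel at once.

Closest to our setting, Paik *et al.* [19] study tests that maximize over halfspaces and other ridge functions, and compare them with kernel MMD. Gerber *et al.* [10] show that the halfspace test is suboptimal for smooth densities separated in total variation. Our separation goes in the opposite direction and concerns a different set of alternatives. In the Gaussian white noise model, Lepski and Spokoiny [16] found that spatially inhomogeneous alternatives call for more than quadratic statistics. We are not aware of earlier rates for halfspace alternatives that allow arbitrary dependence on the unlabeled sample, for $k=2$ or for other degrees.

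Polynomial statistics are also the subject of the low-degree method [15]. That method usually bounds a signal-to-noise ratio, which does not by itself bound the power of a thresholded statistic. Diakonikolas *et al.* [7] prove bounds for polynomial threshold tests in non-Gaussian component analysis. In our model only the degree in the labels is restricted, and we bound the rejection probability itself.

Several ingredients of the proofs are borrowed. The hard drifts are built from ridgelet-type functions [4], and related cancellation arguments appear in lower bounds for halfspace discrepancy [5]. Lemma 6.1 is a weak form of the polynomial restriction lemma of Kabanets *et al.* [13], for which we include a short proof with a potential similar to Kane's [14]. The upper bound uses the chaining decomposition familiar from discrepancy theory [17].

## 3 Label-Blind Drift Detection

The older window $\overline X$ contains $n$ examples drawn from a distribution $P$ on $\mathbb R^m$, and the recent window $\underline X$ contains $n$ examples drawn from $Q$. All examples are independent. We list them in uniformly random order as $z=(z_1,\dots,z_{2n})$, and set $y_i=+1$ if $z_i$ comes from $\overline X$ and $y_i=-1$ otherwise. The *size* of the drift is

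$$\Delta(P,Q):=\sup_H|P(H)-Q(H)|,$$

where $H$ ranges over affine halfspaces.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A test *detects drifts of size $\varepsilon$* if it rejects with probability at most $\alpha$ whenever $P=Q$, and with probability at least $1-\beta$ whenever $\Delta(P,Q)\ge\varepsilon$. Throughout, $c$ and $C$ are positive constants that depend only on $k$ and $m$ and may change between occurrences.

Write $y(H):=\sum_{i:z_i\in H}y_i$. If the classifier minimizes the zero-one training error exactly, the statistic of the error rate method becomes

$$E:=\frac1n\sup_H|y(H)|.$$

Theorem 3.2 of [8] implies that thresholding $E$ detects drifts of size $O(\sqrt{m\ln n/n})$, and standard chaining bounds [6] improve this to $O(\sqrt{m/n})$. This is the rate we would like to reach without training.

### 3.1 Tests of Bounded Degree

Let $\xi$ be a random seed that is independent of the data, and let $y_S:=\prod_{i\in S}y_i$. A *label-blind statistic of degree $k$* has the form

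$$T=\sum_{|S|\le k}c_S(z,\xi)\,y_S,$$

where the coefficients are arbitrary measurable functions. A *$(k,K)$-test* is any decision rule that depends only on $z$, on $\xi$ and on the signs of $K$ such statistics.

A threshold that depends on $(z,\xi)$ can be absorbed into $c_\emptyset$. Hence one-sided tests have $K=1$ and two-sided tests have $K=2$, whether they are calibrated by permutations, by an asymptotic approximation or by a tail bound. Some limit on the use of $T$ is necessary, because the exact value of $\sum_i2^iy_i$ reveals all labels.

### 3.2 A Lower Bound

For $1\le k\le m$, define

$$r_n:=\begin{cases}n^{-k/(m+k)}&\text{if }k<m,\\ n^{-1/2}(\ln n)^{1-1/(2m)}&\text{if }k=m.\end{cases}$$

Let $U$ be the uniform distribution on $[0,1]^m$.

**Theorem 3.1** *Let $1\le k\le m$. There is a $\gamma>0$, depending only on $k$, with the following property. For all $n\ge C$ and $0<\varepsilon\le cr_n$ there is a finite family of pairs $(P_a,Q_a)$, with smooth densities on $[0,1]^m$, such that*

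$$\tfrac12(P_a+Q_a)=U\qquad\text{and}\qquad\Delta(P_a,Q_a)\ge\varepsilon .$$

*For every $(k,K)$-test, the rejection probability averaged over this family differs from the rejection probability under $P=Q=U$ by at most*

$$CK(\varepsilon/r_n)^{\gamma}.$$

The exponent for $k<m$ has a simple explanation. We confine the drift to a slab of width $h$ around an unknown hyperplane. There are about $h^{-m}$ distinct slabs, and an oscillating profile across each slab makes the corresponding drifts nearly orthogonal. A slab holds about $nh$ examples and therefore affects about $(nh)^k$ monomials. A label-blind statistic must spread its variance over all slabs, so its squared signal-to-noise ratio is about $(nh)^kh^m$. This equals one at $h=n^{-k/(m+k)}$.

The proof has to overcome two difficulties. First, the coefficients can exploit accidents of the sample, so the slabs must be nearly orthogonal on the sample itself. We obtain this from a matrix concentration inequality. Second, a polynomial may have much of its mass very close to the threshold, and then a small signal could change the decision. We handle this by diluting the drift, which acts on the polynomial as a random restriction.

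### 3.3 A Matching Test

The upper bound uses a random polynomial. We approximate the halfspaces on the pooled sample at resolutions $2^{-j}$, $j=1,\dots,J$, and let $\mathcal D_j$ collect the differences between successive approximations. Let $\Phi(y):=(y_S)_{|S|=k}$, and let $\mathcal V_j$ be the span of the vectors $(\mathbf I[S\subseteq D])_{|S|=k}$ for $D\in\mathcal D_j$. The statistic is

$$T:=\sum_{j=1}^J\sqrt{w_j2^{-jm}}\;\langle\xi_j,\Phi(y)\rangle,\tag{1}$$

where the $\xi_j$ are independent standard Gaussian vectors in $\mathcal V_j$. Section 6.2 specifies the sets and the weights $w_j$. Put $R_n:=n^{-k/(m+k)}$ if $k<m$, $R_n:=n^{-1/2}\ln n$ if $k=m$, and $R_n:=n^{-1/2}$ if $k>m$.

**Theorem 3.2** *Let $k,m\ge1$ and $n\ge\max\{k,3\}$. There are constants $t$ and $A$, depending only on $k,m,\alpha,\beta$, such that the test that rejects when $|T|>t$ detects drifts of size $AR_n$.*

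No assumption on $P$ and $Q$ is needed here. The two theorems combine as follows.

**Corollary 3.1** *Fix $k,m,\alpha,\beta$, and let $\varepsilon_k(n)$ be the infimum of the drift sizes that some $(k,2)$-test detects. As $n\to\infty$,*

$$\varepsilon_k(n)=\Theta\big(n^{-k/(m+k)}\big)\ \text{ if }k<m,\qquad \varepsilon_k(n)=\Theta\big(n^{-1/2}\big)\ \text{ if }k>m.$$

*For $k=m$, it is $\Omega\big(n^{-1/2}(\ln n)^{1-1/(2m)}\big)$ and $O(n^{-1/2}\ln n)$. In particular, $\varepsilon_k(n)=O(n^{-1/2})$ if and only if $k\ge m+1$.*

## 4 Consequences for Existing Methods

The bounds answer three questions about the methods in [8]. The answers are asymptotic, and we have not tried to make the constants useful for short windows.

1. Can a better metric or kernel make the benchmarks as reliable as the error rate method?
2. Does it help to combine many statistics?
3. Which methods fall outside the lower bound?

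### 4.1 Graphs and Kernels

For a spanning tree $G$ and a kernel matrix $W$, the Wald-Wolfowitz statistic and the squared MMD statistic are

$$1+\sum_{\{i,j\}\in G}\frac{1-y_iy_j}{2}\qquad\text{and}\qquad\frac1{n^2}\sum_{i,j}W_{ij}y_iy_j .$$

Both have degree two, however $G$ and $W$ are computed from $z$. The same holds for nearest neighbor counts and the energy distance. For $m\ge3$, all these tests need $n=\Omega(\varepsilon^{-(m+2)/2})$ to detect drifts of size $\varepsilon$. With ten features this is $\varepsilon^{-6}$, against $\varepsilon^{-2}$ for $E$. Degree two matches the rate of $E$ only on the real line.

### 4.2 Combining Statistics

Running $K$ kernel tests at corrected levels gives a $(2,K)$-test. By Theorem 3.1, a $(k,K)$-test with $k<m$ and $K=n^{o(1)}$ can only detect drifts of size $n^{-k/(m+k)-o(1)}$ or larger. A logarithmic grid of bandwidths therefore leaves the exponent unchanged. To reach the rate $n^{-1/2}$, the number of statistics must grow as a power of $n$.

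### 4.3 Supervised Methods

The lower bound does not cover methods that use labels to construct their statistic. These include kernels trained on a labeled part of the data and the CNF test of [8], which learns its clauses from examples known to be old. Also, the guarantee for $E$ requires exact minimization of the training error, which takes polynomial time for fixed $m$. The experiments in [8] use an SVM in its place, and we claim no power guarantee for that variant.

## 5 Conclusion

We determined how well halfspace drift in fixed dimension can be detected by thresholding a statistic that adapts only to the unlabeled examples. The exponent is $\min\{1/2,\,k/(m+k)\}$ for degree $k$, and the rate of the best linear classifier is reached exactly from degree $m+1$ on. For $m\ge2$, no unsupervised tuning of the Wald-Wolfowitz or MMD test can therefore replace the supervised step proposed by Dries and Rückert. The exact power of the logarithm for $k=m$ remains open, as does the behavior when $m$ grows with $n$.

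## 6 Appendix: Proofs

We rely on four known results. For matrices, $\|\cdot\|$ is the spectral norm.

**Theorem 6.1 (Bonami, see [18, Chapter 9])** *If $p$ is a polynomial of degree at most $k$ and $y$ is uniform on $\{-1,1\}^M$, then $\mathbf E\,p(y)^4\le9^k(\mathbf E\,p(y)^2)^2$.*

**Theorem 6.2 (Tropp, [22, Theorem 5.1.1])** *If $A_1,\dots,A_M$ are independent positive semidefinite $d\times d$ matrices with $\|A_i\|\le\theta$, then*

$$\mathbf E\Big\|\sum_iA_i\Big\|\le(e-1)\Big\|\sum_i\mathbf EA_i\Big\|+\theta\ln d .$$

**Theorem 6.3 (Barbour and Hall, [1])** *The total variation distance between the binomial distribution with parameters $(n,\lambda)$ and the Poisson distribution with mean $n\lambda$ is at most $\lambda$.*

**Theorem 6.4 (Haussler, [12]; see [17, Lemma 5.14])** *Consider $N$ points in $\mathbb R^m$ and let $1\le s\le N$. A family of index sets cut out by halfspaces, any two of which differ in more than $s$ elements, has at most $C(N/s)^m$ members.*

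The last statement is the packing lemma applied to halfspaces, which cut out $O(l^m)$ subsets of any $l$ points. For $m=1$ it is immediate, because the sets form two chains.

### 6.1 Proof of Theorem 3.1

We need three lemmas. The first shows that a random restriction usually leaves a polynomial dominated by its constant term.

For a multilinear polynomial $p=\sum_Sc_Sy_S$, let $\mu(p):=c_\emptyset$ and $\sigma(p)^2:=\sum_{S\ne\emptyset}c_S^2$. Define

$$\omega(p):=\min\{1,\,8\sigma(p)/|\mu(p)|\},$$

with $\omega(p):=0$ if $\sigma(p)=0$. A *$\lambda$-restriction* $\rho$ independently leaves each variable free with probability $\lambda$ and otherwise fixes it to a fair random sign. We write $p_\rho$ for the resulting polynomial in the free variables.

**Lemma 6.1** *There is a $\gamma\in(0,\frac12)$, depending only on $k$, such that $\mathbf E\,\omega(p_\rho)\le2\lambda^{2\gamma}$ for all $p$ of degree at most $k$ and all $\lambda\in(0,1]$.*

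*Proof.* Let $\eta:=9^{-k}/(20000k)$ and $q:=1-9^{-k}/8$. We first show that an $\eta$-restriction satisfies

$$\mathbf E\,\omega(p_\rho)\le q\,\omega(p).\tag{2}$$

Write $\mu,\sigma,\omega$ for the quantities of $p$, and $\mu_\rho,\sigma_\rho$ for those of $p_\rho$. We may assume $\sigma>0$. Complete $\rho$ to a uniform sign vector $y$. Then $\mu_\rho=\mathbf E[p(y)\mid\rho]$ has mean $\mu$ and variance at most $\sigma^2$, and

$$\mathbf E(p(y)-\mu_\rho)^2=\mathbf E\sigma_\rho^2=\sum_Sc_S^2\Pr[S\text{ contains a free variable}]\le k\eta\sigma^2 .$$

Suppose that $\omega<1$. Chebyshev's inequality gives $\Pr[|\mu_\rho|<|\mu|/2]\le\omega^2/16$. Outside this event, $\omega(p_\rho)\le16\sigma_\rho/|\mu|$. Hence $\mathbf E\,\omega(p_\rho)\le\omega^2/16+2\sqrt{k\eta}\,\omega\le\omega/2$.

Suppose that $\omega=1$. By Theorem 6.1 and the Paley-Zygmund inequality, $|p(y)|\ge\sigma/2$ with probability at least $9^{-k}/2$. By Markov's inequality, the events $|p(y)-\mu_\rho|>\sigma/4$ and $\sigma_\rho>\sigma/64$ have total probability at most $4112k\eta\le9^{-k}/4$. So with probability at least $9^{-k}/4$ we have $|\mu_\rho|\ge\sigma/4$ and $\sigma_\rho\le\sigma/64$, and then $\omega(p_\rho)\le1/2$. This proves (2).

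Finally, let $l:=\lfloor\ln\lambda/\ln\eta\rfloor$. A $\lambda$-restriction is a $(\lambda/\eta^l)$-restriction followed by $l$ successive $\eta$-restrictions. Thus $\mathbf E\,\omega(p_\rho)\le q^l\le2\lambda^{2\gamma}$ with $2\gamma:=\ln q/\ln\eta$. ∎

The second lemma constructs the drifts. We write $\mathbf E_a$ for the average over a finite index set $\mathcal A$.

**Lemma 6.2** *Let $k\le m$ and $n\ge C$. There are smooth functions $f_a:[0,1]^m\to[-1,1]$ with integral zero and halfspaces $H_a$, $a\in\mathcal A$, such that:*

1. *$\int_{H_a}f_a\ge cr_n$ for every $a$.*
2. *$\ln|\mathcal A|\le C\ln n$, and $\mathbf E_af_a(x)^2\le Cn^{-c}$ for every $x$.*
3. *With $\Sigma_{aa'}:=\int f_af_{a'}$ and $b_s:=n^s\max_a\mathbf E_{a'}|\Sigma_{aa'}|^s$, we have $b_k\le C$, and $b_s\le Cn^{-c}$ for $1\le s<k$.*

*Proof.* We first choose the scales. If $k<m$, let $h=2^{-J}$ be the largest power of two not exceeding $n^{-k/(m+k)}$, and set $j_0:=J$. If $k=m$, let $h=2^{-J}$ be the largest power of two not exceeding $n^{-1/2}(\ln n)^{-1/(2m)}$, and set $j_0:=\lceil J/2\rceil$. In both cases $J$ has order $\ln n$, and $j_0\ge2$ for $n\ge C$.

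Take a smooth function $\phi$ supported in $[-1,1]$ with $\phi^{(m-1)}(0)<0$, scaled so that $\psi:=\phi^{(m)}$ satisfies $|\psi|\le1$. Then $\psi$ is orthogonal to all polynomials of degree less than $m$, and $\int_0^1\psi>0$. Let $\psi_j(u):=2^j\psi(2^ju)$.

Write $x=(x',x_m)$. Fix a nonzero smooth function $\chi:\mathbb R^{m-1}\to[0,1]$ supported in $(0,1)^{m-1}$, with $\chi:=1$ if $m=1$. Let $\mathcal A:=\frac h{2m}\{1,\dots,2^J\}^m$. For $a=(a_0,\dots,a_{m-1})\in\mathcal A$ define

$$\ell_a(x'):=\frac14+a_0+\sum_{l=1}^{m-1}a_lx_l,\qquad f_a(x):=\frac h2\,\chi(x')\sum_{j=j_0}^J\psi_j\big(x_m-\ell_a(x')\big).$$

Then $|f_a|\le1$. Since $\ell_a\in[\frac14,\frac34]$ on the cube and $j_0\ge2$, integrals over $x_m$ may be extended to the real line. In particular $\int f_a=0$. For $H_a:=\{x_m>\ell_a(x')\}$ we obtain

$$\int_{H_a}f_a=\frac h2(J-j_0+1)\int\chi\int_0^1\psi\ \ge\ cr_n,$$

which is part 1.

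For fixed $x$ and $a_1,\dots,a_{m-1}$, at most a fraction $C2^{-j}$ of the values of $a_0$ satisfy $|x_m-\ell_a(x')|\le2^{-j}$. Hence $\mathbf E_af_a(x)^2\le\mathbf E_a|f_a(x)|\le ChJ$. Together with $|\mathcal A|=2^{Jm}$ this gives part 2.

For part 3, let $d:=\|a-a'\|_\infty$ and $u_i(d):=2^i(1+2^id)^{-m-1}$. We claim that

$$|\Sigma_{aa'}|\le Ch^2\sum_{i=j_0}^Ju_i(d).\tag{3}$$

With $g_{ij}(v):=\int\psi_i(u)\psi_j(u+v)\,du$, we have $\Sigma_{aa'}=\frac{h^2}4\sum_{i,j}I_{ij}$, where

$$I_{ij}:=\int\chi(x')^2\,g_{ij}\big(\ell_a(x')-\ell_{a'}(x')\big)\,dx'.$$

By symmetry it suffices to treat $i\le j$. The function $g_{ij}$ is supported in $[-2^{1-i},2^{1-i}]$ and is orthogonal to polynomials of degree less than $m$. Moreover $|g_{ij}|\le C2^{2i-j}$, because $\int\psi_j=0$ and $\psi_i$ has Lipschitz constant $C4^i$. We show that

$$|I_{ij}|\le C2^{2i-j}(1+2^id)^{-m-1}.\tag{4}$$

This is clear if $2^id\le4$, so assume $2^id>4$. If $|a_l-a'_l|<d/(2m)$ for all $l\ge1$, then $|a_0-a_0'|=d$. In this case $|\ell_a-\ell_{a'}|>d/2>2^{1-i}$ on the cube, and $I_{ij}=0$.

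Otherwise, choose $l\ge1$ with $|a_l-a_l'|\ge d/(2m)$ and integrate over $x_l\in\mathbb R$ first. As a function of $x_l$, the factor $g_{ij}$ is supported on an interval of length at most $C/(2^id)$ and is orthogonal to polynomials of degree less than $m$. We may therefore subtract from $\chi^2$ its Taylor polynomial of degree $m-1$ at the midpoint of that interval. The remainder is at most $C(2^id)^{-m}$ there, and (4) follows. Summing (4) over $j\ge i$ gives (3).

For fixed $a$ and any $v\ge h$, at most a fraction $Cv^m$ of the indices $a'$ have $d\le v$. Summing over dyadic ranges of $d$ yields $\mathbf E_{a'}u_i(d)^s\le C2^{-i(m-s)}$ for $1\le s\le m$. For $s<m$, Minkowski's inequality and (3) then give

$$b_s\le C(nh^2)^s\,2^{-j_0(m-s)}.\tag{5}$$

If $k<m$, then $j_0=J$ and $n\le h^{-1-m/k}$. So (5) gives $b_s\le Ch^{m(1-s/k)}$ for all $s\le k$, as required.

If $k=m$, then $nh^2\le(\ln n)^{-1/m}$, and (5) gives $b_s\le Ch^{1/2}$ for $s<m$. For $s=m$ we use $\sum_{i\le J}u_i(d)\le C/(h+d)$ and $\mathbf E_{a'}(h+d)^{-m}\le CJ$. These give $b_m\le C(nh^2)^mJ\le C$. ∎

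The third lemma transfers these estimates to the sample. It holds for all polynomials simultaneously, which allows the coefficients to depend on the sample.

**Lemma 6.3** *Let $M\le n$ and let $x_1,\dots,x_M$ be independent with distribution $U$. There is a number $B=B(x_1,\dots,x_M)\ge1$ with $\mathbf EB\le C$ and the following property. Fix the $x_i$, draw $a$ uniformly from $\mathcal A$, and then draw independent signs $y_i$ with means $f_a(x_i)$. Every multilinear polynomial $p$ of degree at most $k$ satisfies*

$$\mathbf E_{a,y}\big(p(y)-\mu(p)\big)^2\le B\,\sigma(p)^2 .$$

*Proof.* Let $v_i:=(f_a(x_i))_{a\in\mathcal A}$, and let $v_S$ be the entrywise product of the $v_i$ with $i\in S$. For matrices indexed by $\mathcal A$, write $\nu(Z):=\|Z\|/|\mathcal A|$. Put

$$G_s:=\sum_{|S|=s}v_Sv_S^T,\qquad\Lambda:=\sum_{s=1}^k\nu(G_s).$$

The matrix with columns $v_S$, $1\le|S|\le k$, has squared norm at most $\Lambda|\mathcal A|$. So for all real numbers $t_S$,

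$$\mathbf E_a\Big(\sum_{1\le|S|\le k}t_Sv_S(a)\Big)^2\le\Lambda\sum_St_S^2.\tag{6}$$

Write $y_i=f_a(x_i)+\zeta_i$. Given $a$, the products $\zeta_V:=\prod_{i\in V}\zeta_i$ are orthogonal and have second moment at most one. Expanding $p$ gives

$$p(y)-\mu(p)=\sum_{V\ne\emptyset}c_V\zeta_V+\sum_V\zeta_V\sum_{S\ne\emptyset,\ S\cap V=\emptyset}c_{V\cup S}\,v_S(a).$$

The first sum has second moment at most $\sigma(p)^2$. By (6), the second has second moment at most $2^k\Lambda\sigma(p)^2$, since each coefficient occurs at most $2^k$ times. We can thus take $B:=2+2^{k+1}\Lambda$.

It remains to bound $\mathbf E\,\nu(G_s)$. Color the indices independently and uniformly with $s$ colors, and let $Z_l$ be the sum of $v_iv_i^T$ over the indices of color $l$. A set of size $s$ receives all colors with probability $s!/s^s$. Hence $G_s$ is $s^s/s!$ times the average over colorings of the entrywise product $Z_1\circ\dots\circ Z_s$. By convexity it suffices to bound $\mathbf E\,\nu(Z_1\circ\dots\circ Z_s)$ for a fixed coloring, where the factors are independent.

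Let $L:=\ln|\mathcal A|$, and let $Y$ be a fixed positive semidefinite matrix. Then $Z_l\circ Y$ is a sum of at most $n$ independent positive semidefinite matrices $\operatorname{diag}(v_i)\,Y\operatorname{diag}(v_i)$. Each has mean $\Sigma\circ Y$ and norm at most $\|Y\|$. Theorem 6.2 gives

$$\mathbf E\,\nu(Z_l\circ Y)\le2n\,\nu(\Sigma\circ Y)+L\,\nu(Y).\tag{7}$$

The norm of a symmetric matrix is at most its largest absolute row sum, so the entrywise powers of $\Sigma$ satisfy $n^i\nu(\Sigma^{\circ i})\le b_i$. Also $\nu(v_iv_i^T)\le Cn^{-c}$ by part 2 of Lemma 6.2. Applying Theorem 6.2 to $Z_l$ alone therefore gives

$$\mathbf E\,\nu(Z_l)\le2b_1+CLn^{-c}.\tag{8}$$

Entrywise products of positive semidefinite matrices are positive semidefinite, so we can apply (7) to one factor after another, conditioning on the rest. Each factor is either replaced by $2n\Sigma$ or deleted at the cost of a factor $L$. In the single term where the first $s-1$ factors are all deleted, we finish with (8) instead. The result is

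$$\mathbf E\,\nu(G_s)\le C\Big(\sum_{i=1}^sL^{s-i}b_i+L^sn^{-c}\Big).$$

For $s\le k$, the quantity $b_k$ appears only without a factor $L$. Every other term is at most $C(\ln n)^kn^{-c}$. Hence $\mathbf E\Lambda\le C$. ∎

We now prove the theorem. Let $c_0$ be the constant in part 1 of Lemma 6.2. For $\varepsilon\le c_0r_n$, define $\lambda\in(0,1]$ by $\lambda^2=\varepsilon/(c_0r_n)$. Let $P_a$ and $Q_a$ have densities $1+\lambda^2f_a$ and $1-\lambda^2f_a$. Their average is $U$, and $P_a(H_a)-Q_a(H_a)\ge\varepsilon$. We compare the experiment in which $a$ is uniform on $\mathcal A$ with the null experiment, in which $f_a$ is replaced by zero.

*Step 1: making the labels independent.* We have $1\pm\lambda^2f_a=(1-\lambda)+\lambda(1\pm\lambda f_a)$. So each example is *active* with probability $\lambda$, in which case it has density $1\pm\lambda f_a$, and it is uniform otherwise. Replace the binomial numbers $M_+$ and $M_-$ of active examples in the two windows by independent Poisson variables with mean $\lambda n$. Let $M:=M_++M_-$, and let the test accept if $M>n$. By Theorem 6.3 and Markov's inequality, these modifications change the rejection probability by at most $4\lambda$ in each experiment.

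Given $M\le n$, the modified data can be generated as follows.

- Draw $M$ uniform points $x_i$, and give them independent labels $y_i$ with means $\lambda f_a(x_i)$.
- Draw $2n-M$ further uniform points. Give the first $M$ of them the labels $-y_1,\dots,-y_M$. Label half of the others $+1$ and half $-1$.
- Shuffle all $2n$ labeled points.

Indeed, the first item produces independent Poisson numbers of active examples with the correct densities. The second adds $M_-+n-M=n-M_+$ uniform examples to the older window and $n-M_-$ to the recent one.

Let $\mathcal E$ consist of $M$, all the points, the shuffle and the seed $\xi$. It is independent of $a$ and has the same distribution in both experiments. It also determines $z$. Given $\mathcal E$, each of the $K$ statistics is therefore a fixed polynomial of degree at most $k$ in $y_1,\dots,y_M$, which we make multilinear using $y_i^2=1$.

*Step 2: predicting the signs.* A label with mean $\lambda f_a(x_i)$ can be generated by using a fair sign with probability $1-\lambda$ and a sign with mean $f_a(x_i)$ otherwise. So we may first draw a $\lambda$-restriction $\rho$, independently of $a$ and of the points, and then draw the free labels with means $f_a(x_i)$. In the null experiment the free labels are fair.

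Let $p$ be one of the $K$ polynomials. Given $\mathcal E$ and $\rho$, the second moment of $p(y)-\mu(p_\rho)$ is at most $B\sigma(p_\rho)^2$ in both experiments. Under the alternative this is Lemma 6.3 applied to $p_\rho$, and under the null it holds because $B\ge1$. It follows that

$$\Pr\big[\operatorname{sgn}p(y)\ne\operatorname{sgn}\mu(p_\rho)\ \big|\ \mathcal E,\rho\big]\le B\,\omega(p_\rho).$$

This is trivial if $\omega(p_\rho)\in\{0,1\}$, and it follows from Chebyshev's inequality otherwise. The number $B$ depends only on $\mathcal E$. Averaging over $\rho$ with Lemma 6.1, and then over $\mathcal E$, bounds the probability by $C\lambda^{2\gamma}$.

Except with probability $CK\lambda^{2\gamma}$, the test thus makes the decision that it would make if every sign were replaced by $\operatorname{sgn}\mu(p_\rho)$. That decision is a function of $(\mathcal E,\rho)$, so it has the same distribution in both experiments. The original rejection probabilities therefore differ by at most

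$$8\lambda+CK\lambda^{2\gamma}\le CK(\varepsilon/r_n)^\gamma. \qquad ∎$$

### 6.2 Proof of Theorem 3.2

*Construction.* Let $N:=2n$ and $J:=\lceil\min\{\frac12,\frac k{m+k}\}\log_2n\rceil$. Consider the index sets $\{i:z_i\in H\}$ cut out by halfspaces. Let $\mathcal S_0:=\{\emptyset\}$. For $1\le j\le J$, let $\mathcal S_j$ be a maximal family of such sets in which any two differ in more than $N2^{-j}$ elements. Theorem 6.4 gives $|\mathcal S_j|\le C2^{jm}$.

Each $F\in\mathcal S_j$ has a parent $F'\in\mathcal S_{j-1}$ from which it differs in at most $s_j:=N2^{1-j}$ elements. Let $\mathcal D_j$ consist of all the sets $F\setminus F'$ and $F'\setminus F$. Then $\dim\mathcal V_j\le C2^{jm}$. All these choices depend only on $z$. The weights in (1) are

$$w_j:=\begin{cases}(J+1-j)^{-2}&\text{if }k<m,\\ 1/J&\text{if }k=m,\\ j^{-2}&\text{if }k>m,\end{cases}$$

so that $\sum_jw_j\le2$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j$. Given $z$ and $y$, the statistic $T$ is a centered Gaussian variable with variance

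$$\tau:=\sum_j\tau_j,\qquad\text{where }\tau_j:=w_j2^{-jm}\|\Pi_j\Phi(y)\|^2 .$$

*Level.* Suppose that $P=Q$. Given $z$, the vector $y$ is uniform among the sign vectors with sum zero. Comparing coefficients in $\prod_i(1+uy_i)=(1-u^2)^n$ shows that every set $V$ of size $2l\le2k$ satisfies

$$|\mathbf E\,y_V|=\binom nl\Big/\binom{2n}{2l}\le Cn^{-l}.$$

For a fixed set $S$ of size $k$, at most $Cn^l$ sets $S'$ of size $k$ differ from it in $2l$ elements. So the absolute row sums of $\mathbf E\,\Phi(y)\Phi(y)^T$ are at most $C$, and so is its norm. It follows that $\mathbf E\|\Pi_j\Phi(y)\|^2\le C\dim\mathcal V_j$ and hence $\mathbf ET^2\le C$. By Chebyshev's inequality, the threshold $t:=\sqrt{C/\alpha}$ has level $\alpha$.

*Power.* We first prove the deterministic inequality

$$E\le CR_n\big(1+\tau^{1/(2k)}\big).\tag{9}$$

Let $D\in\mathcal D_j$, $y(D):=\sum_{i\in D}y_i$ and $e_l:=\sum_{S\subseteq D,\,|S|=l}y_S$. Since $y_i^2=1$,

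$$y(D)\,e_l=(l+1)e_{l+1}+(|D|-l+1)e_{l-1}.$$

Induction on the degree gives

$$\big|k!\,e_k-y(D)^k\big|\le C\sum_{1\le i\le k/2}s_j^{\,i}\,|y(D)|^{k-2i}.$$

If $|y(D)|$ exceeds a sufficiently large constant times $\sqrt{s_j}$, the right side is at most $|y(D)|^k/2$. Hence in all cases $|y(D)|\le C(\sqrt{s_j}+|e_k|^{1/k})$. Moreover, $e_k$ is the inner product of $\Phi(y)$ with a vector in $\mathcal V_j$ of norm at most $s_j^{k/2}$. Therefore

$$|y(D)|\le C\sqrt{s_j}\,\big(1+\|\Pi_j\Phi(y)\|^{1/k}\big).$$

The index set of any halfspace differs from a member of $\mathcal S_J$ in at most $N2^{-J}$ elements. Following the parents of this member down to $\emptyset$ gives

$$|y(H)|\le N2^{-J}+2\sum_{j=1}^J\max_{D\in\mathcal D_j}|y(D)|.$$

Combining the last two bounds, we obtain

$$E\le2^{1-J}+Cn^{-1/2}\Big(1+\sum_{j=1}^J2^{j(m-k)/(2k)}(\tau_j/w_j)^{1/(2k)}\Big).$$

If $k>m$, the sum is at most $C\tau^{1/(2k)}$. If $k<m$, it is at most $C2^{J(m-k)/(2k)}\tau^{1/(2k)}$, and $n^{-1/2}2^{J(m-k)/(2k)}\le Cn^{-k/(m+k)}$. If $k=m$, it equals $\sum_j(J\tau_j)^{1/(2k)}$, which is at most $J\tau^{1/(2k)}$ by concavity. In each case $2^{-J}\le R_n$ and $n^{-1/2}\le R_n$, so (9) follows.

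Now suppose that $\Delta(P,Q)\ge AR_n$, and fix a halfspace with $|P(H)-Q(H)|\ge\frac23AR_n$. The variable $y(H)/n$ has mean $P(H)-Q(H)$ and variance at most $1/(2n)$. So $E\ge AR_n/3$, except with probability at most $9/(2A^2)$. On this event, (9) gives $\sqrt\tau\ge(cA)^k$ once $A\ge C$. The conditional probability of $|T|\le t$ is then at most $t/\sqrt\tau\le t(cA)^{-k}$. For sufficiently large $A$, the two failure probabilities add up to at most $\beta$. ∎

### 6.3 Proof of Corollary 3.1

The upper bounds follow from Theorem 3.2, whose test depends only on the signs of $T-t$ and $T+t$.

For $k\le m$, apply Theorem 3.1 with $K=2$ and $\varepsilon=\delta r_n$, where the constant $\delta$ is so small that $2C\delta^\gamma<1-\alpha-\beta$. A test of level $\alpha$ then has average power less than $1-\beta$, so it fails on some pair of the family.

For $k>m$ we use the usual two-point argument. Let $P$ put masses $(1\pm\varepsilon)/2$ on two distinct points, and let $Q$ put the reversed masses on them, so that $\Delta(P,Q)=\varepsilon$. Relative to the null with equal masses, the Kullback-Leibler divergence of the data is at most $2n\varepsilon^2$. By Pinsker's inequality, any test that detects this drift must have $\varepsilon\sqrt n\ge1-\alpha-\beta$. ∎
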